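# On the exact law of a PatchMatch sweep

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sweep of PatchMatch, each pixel takes the best candidate among its own and its neighbors', then searches around it at all scales. We ask how many digits of the true offset a sweep finds, and how this depends on the order of the sweep. We consider one nearest neighbor and energies with a common minimizer, as for two images related by a translation.

For radial energies and a simple randomization of the search radii, continued to arbitrarily small scales, the log-accuracy is exactly a last passage time with independent exponential weights. From a constant initial field, the gain of the first raster sweep is distributed as the largest eigenvalue of a complex Wishart matrix. The resulting Tracy–Widom limit extends to smooth, uniformly nondegenerate stereo pairs of constant disparity. In both settings, reversing the sweep between iterations multiplies the asymptotic rate on an $L\times L$ image by $(4+o(1))L$.

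For the original dyadic search on the integer grid, we determine the number of iterations up to constants when the energies grow like a power of the offset error and vary slowly between neighbors. Finally, on a row of pixels with a periodic pattern of sufficiently sharp non-parallel edges, we show that the rate stays bounded however long the row is.

## 1. Introduction

Dense correspondences between patches are used in image editing, stereo and optical flow, and *PatchMatch* [2] is a standard way of computing them. It combines two operations. Candidates are propagated along a raster scan, whose direction is reversed at each iteration. They are also perturbed by samples drawn in shrinking windows around the current match. Later versions search over continuous parameters [3] or replace the scan by a parallel checkerboard update [6].

Barnes et al. [2] estimated the time needed for some pixel of a copied region to land near its match by chance. Arias et al. [1] proved convergence for general energies. Ehret and Arias [5] tightened that bound and extended it to $k$ neighbors and other searches. Theirs are the best bounds we know. They treat every search as if it started from the worst possible candidate, and the experiments of [5] identify this as the main loss. It hides the fact that a pixel searches around a candidate which its parents have just improved, so that gains compound within one sweep. The reversal of the scan plays no role in these bounds.

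For a single energy, searching at all scales is well studied [4, 7, 13]. In particular, Golovin et al. [7] prove linear convergence on smooth strongly convex functions for essentially the search of [2]. Cooperation on a graph has been studied for island models [9], where the nodes share one objective and move synchronously. Neither line of work covers a sequential sweep through different energies.

Here we ask for the law of the error left by a sweep. The answer rests on an identity in the plane: if each window is the disc passing through the previous sample, the search multiplies the squared error by a *uniform* random variable. This law is known from pure adaptive search [11], an idealized method that needs an oracle for sampling sublevel sets. We obtain it from blind samples. It turns a sweep into the corner growth model of Rost [12] and Johansson [8], whose theorems we then use. To our knowledge this connection is new.

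The algorithm is specified in §2, and its law and exact rates are given in §3. In §4 we treat the original search, which gives one form of the link with image regularity asked for in [5], and we show how edges can destroy the speed-up. In §5 we compare with the earlier bounds. All proofs are in the supplementary material after the references.

## 2. Patch matching with a multiscale search

### 2.1. Notations

The query pixels form a grid $\mathcal V=\{1,\dots,m_1\}\times\{1,\dots,m_2\}$. A candidate is an offset $v\in\mathbb R^d$, with $d=2$ for general matching and $d=1$ for rectified stereo. In terms of offsets, the shift actions of [5] are the identity.

Pixel $x$ has an energy $U_x$, continuous on a compact search range $\Omega$ and infinite outside it. All energies are minimized at the same offset. The algorithm commutes with translations, so we place this offset at $0$. The *accuracy* of $v$ is
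$$h(v)=-d\log|v|.$$

**Definition 2.1 (Distortion).** *The energies have distortion $(\sigma,K)$, with $\sigma,K\ge0$, if for all $x$, $v\in\Omega$ and $v'\in\mathbb R^d$,*
$$U_x(v)\le U_x(v')\ \Longrightarrow\ |v|\le |v'|\,e^{\sigma+K|v'|}.\tag{1}$$
*They are* radial *if they have distortion $(0,0)$.*

Strictly increasing functions of $|v|$ on a ball centered at $0$ are radial. They may differ from pixel to pixel.

Suppose now that the query image is a translated part of a $C^2$ image $\mathbf B$, and let $P_x$ be the $s\times s$ patch at $x$. Then
$$U_x(v)=s^{-2}\sum_{z\in P_x}|\mathbf B(z+v)-\mathbf B(z)|^2=v^\top H_xv+O(|v|^3),\tag{2}$$
where $H_x$ is the structure tensor of the patch.

**Lemma 2.2.** *Suppose that $\Omega$ contains the ball of radius $r_0>0$ about $0$. Suppose that for all $x$ and $v\in\Omega$,*
$$U_x(v)\ge a|v|^2,\qquad |U_x(v)-v^\top H_xv|\le b|v|^3,$$
*where $a>0$ and $H_x$ has condition number at most $\kappa$. Then the distortion is $(\frac12\log\kappa,K)$, with $K$ depending only on $a,b,\kappa,r_0$ and the diameter of $\Omega$.*

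For $d=1$ the condition number is always $1$. Every stereo pair satisfying the lemma therefore has $\sigma=0$.

### 2.2. Propagation graph

Iteration $n$ uses a deterministic acyclic graph on $\mathcal V$. In a forward raster sweep, the parents of $(i,j)$ are $(i-1,j)$ and $(i,j-1)$, when they exist. *With reversal*, the arcs are reversed at even iterations. *Without reversal*, all sweeps are forward.

An *update* is a pair $\xi=(x,n)$ with $n\ge1$, and the pairs $(x,0)$ are *initial nodes*. The *inputs* of $(x,n)$ are $(x,n-1)$ and the pairs $(y,n)$ with $y$ a parent of $x$. We write $\zeta\to\xi$ when $\zeta$ is an input of $\xi$. The *depth* $D(\xi)$ is the largest number of updates on a path ending at $\xi$.

### 2.3. Random search

A search draws a random set $\Pi$ of steps. Fix $R\ge2\max_{v\in\Omega}|v|$.

**Definition 2.3 (Nested search).** *For $d=2$, draw $u_1$ uniformly in the disc of radius $R$ about $0$, and $u_{j+1}$ uniformly in the disc of radius $|u_j|$ about $0$. Set $\Pi=\{u_j:j\ge1\}$.*

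*For $d=1$, take independent uniform variables $V_j$ on $(0,1)$ and set $\Pi=\{\pm r_j:j\ge1\}$, where*
$$r_1=R\,\frac{1-V_1}{1+V_1},\qquad r_{j+1}=r_j\,\frac{1-\sqrt{V_{j+1}}}{1+\sqrt{V_{j+1}}}.$$

In the plane, this is the search of [2] with discs in place of squares and a random shrinking ratio, of geometric mean $e^{-1/2}$, in place of $1/2$. We keep all scales for now and truncate in §5.

### 2.4. Algorithm

The initial field $\varphi^0$ is independent of the searches. For continuous offsets it takes values in $\Omega\setminus\{0\}$. Ties are broken by a fixed ordering of the candidates.

> **Algorithm 1.** For $n=1,2,\dots$, and for $x$ in the topological order of iteration $n$:
>
> 1. Let $\psi_x^n$ minimize $U_x$ among $\varphi_x^{n-1}$ and the $\varphi_y^n$ with $y$ a parent of $x$.
> 2. Draw an independent $\Pi_x^n$, and let $\varphi_x^n$ minimize $U_x$ on $\psi_x^n+(\Pi_x^n\cup\{0\})$.

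The last set is compact, so the minimum exists. For $\xi=(x,n)$ we write $\varphi_\xi=\varphi_x^n$ and $h_\xi=h_x^n=h(\varphi_x^n)$.

## 3. The law of the error

Throughout this section, Algorithm 1 uses the nested search.

### 3.1. Point-wise law

**Lemma 3.1 (Uniform contraction).** *Let $0<|v|\le R/2$ and $T=\min_{u\in\Pi\cup\{0\}}|v+u|/|v|$. Then $T^d$ is uniform on $(0,1)$.*

For radial energies, a search thus adds an exponential variable to the accuracy, wherever it starts. Propagation takes the maximum of the incoming accuracies. These are the two operations of last passage percolation.

**Theorem 3.2 (Last passage representation).** *For any energies and propagation graphs, there are independent exponential variables $w_\xi$ of mean $1$, independent of $\varphi^0$, such that*
$$h_\xi\le w_\xi+\max_{\zeta\to\xi}h_\zeta.\tag{3}$$
*If the distortion is $(\sigma,K)$, then for every input $\zeta$ of $\xi$,*
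$$h_\xi\ge h_\zeta+w_\xi-2d\sigma-K'e^{-h_\zeta/d},\qquad K'=dK(1+e^{\sigma+KR}).\tag{4}$$
*In particular, (3) is an equality for radial energies.*

Place independent exponential weights of mean $1$ on the grid. Let $G_{i,j}$ be the largest total weight of a path from $(1,1)$ to $(i,j)$ with steps $(1,0)$ and $(0,1)$. We use three published facts.

- **(F1)** $G_{i,j}$ has the law of the largest eigenvalue of $XX^*$, where $X$ is an $i\times j$ matrix of independent standard complex Gaussians, $\mathbb E|X_{11}|^2=1$ [8, Prop. 1.4].
- **(F2)** $(G_{L,L}-4L)/(2^{4/3}L^{1/3})$ converges in law to the GUE Tracy–Widom distribution $F_2$ [8, Thm. 1.6].
- **(F3)** For $\alpha,\beta>0$, $G_{\lceil t\alpha\rceil,\lceil t\beta\rceil}/t\to(\sqrt\alpha+\sqrt\beta)^2$ almost surely and in mean [12].

**Corollary 3.3 (Exact law).** *Take radial energies, a constant initial field $v_0$, and raster sweeps with reversal.*

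1. *The field $\big(|\varphi^1_{(i,j)}|\big)_{i,j}$ has the same joint law as $\big(|v_0|e^{-G_{i,j}/d}\big)_{i,j}$.*
2. *At the last pixel of iteration $n$, the accuracy is $h(v_0)$ plus the sum of $n$ independent copies of the eigenvalue in (F1), with $(i,j)=(m_1,m_2)$.*
3. *On the infinite quadrant, the number of pixels whose error exceeds $\varepsilon|v_0|$ after one sweep is almost surely $(1+o(1))\frac{d^2}{6}\log^2\frac1\varepsilon$ as $\varepsilon\to0$.*

### 3.2. Smooth energies and the role of reversal

The last term of (4) disappears quickly as the candidates improve. The limit law therefore survives when the energies are radial only to leading order.

**Theorem 3.4 (Tracy–Widom limit).** *Consider one forward sweep of an $L\times L$ grid. Assume distortion $(0,K)$, with $K$ and $R$ independent of $L$. Assume also that $L^{-1/3}\max_xh_x^0\to0$ in probability. Then*
$$\frac{h^1_{(L,L)}-4L}{2^{4/3}L^{1/3}}\ \Longrightarrow\ F_2.$$

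The last assumption holds for independent uniform initial offsets in a fixed range, where the maximum is $O(\log L)$ in probability. By Lemma 2.2, the theorem covers smooth, uniformly nondegenerate stereo pairs of constant disparity. Neither the centering nor the scale depends on the image.

**Theorem 3.5 (Asymptotic rates).** *Assume distortion $(\sigma,K)$ and let $\Lambda=\mathbb E\,G_{m_1,m_2}$. For raster sweeps with reversal, almost surely, for every $x$,*
$$\Lambda-2d\sigma(m_1+m_2-1)\le\liminf_n\frac{h_x^n}{n}\le\limsup_n\frac{h_x^n}{n}\le\Lambda.\tag{5}$$
*Without reversal,*
$$1-2d\sigma\le\liminf_n\frac{h_x^n}{n}\le\limsup_n\frac{h_x^n}{n}\le1.\tag{6}$$

For $\sigma=0$ the two rates are exactly $\Lambda$ and $1$, and $\Lambda\sim4L$ on an $L\times L$ grid by (F3). An isolated pixel also has rate $1$. Thus, *without reversal, propagation does not improve the asymptotic rate at all*. Reversal matters because it starts each sweep at the pixel that holds the best candidate.

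For smooth planar images, the lower bound in (5) is $4L(1-\log\kappa+o(1))$. The rate is therefore of order $L$ whenever $\kappa<e$, however the tensors vary.

A larger $\kappa$ can be offset by taking for $\Pi$ the union of $\theta$ independent nested searches. The proof of (5) then applies with weights that are maxima of $\theta$ exponentials, whose mean is at least $\log\theta$. The rate is at least $(2L-1)\log(\theta/\kappa^2)$.

## 4. Specific searches and images

### 4.1. The original PatchMatch search

In this subsection offsets are integers, $\|\cdot\|$ is the sup norm, and $R\ge2$ is a power of two. The range $\Omega$ is a square of $(R+1)^2$ lattice points containing $0$, and the initial offsets are independent and uniform on $\Omega$.

As in [2], $\Pi$ contains one independent uniform point of $[-r,r]^2\cap\mathbb Z^2$ for each $r=R,R/2,\dots,1$. Samples outside $\Omega$ are discarded. The propagation graphs are arbitrary, with at most $\Delta$ inputs per update.

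**Theorem 4.1 (Depth governs convergence).**

*(a) For arbitrary energies,*
$$\mathbb P(\varphi_\xi=0)\le\frac4R\,(10\Delta)^{D(\xi)}.$$

*(b) Let $a,p>0$, $\kappa\ge1$ and $q=(2\kappa)^{-2/p}/324$. Suppose that for all $v\in\Omega$, all $x$ and all parents $y$ of $x$,*
$$a\|v\|^p\le U_x(v)\le\kappa a\|v\|^p,\qquad U_x(v)\le e^{q/4}\,U_y(v).\tag{7}$$
*Then*
$$\mathbb P(\varphi_\xi\ne0)\le\kappa R^p e^{-qD(\xi)/4}.$$

The energies in (7) may have many local minima, and the second condition can be deduced from patch overlap. Take the sum of squares in (2), without assuming smoothness. Suppose that $|\mathbf B(z+v)-\mathbf B(z)|^2\le\kappa a\|v\|^p$ and $U_x(v)\ge a\|v\|^p$. A patch has only $s$ terms that an adjacent patch lacks, so $U_x\le(1+\kappa/s)U_y$. Hence (7) holds between adjacent pixels once $s\ge4\kappa/q$. This size is independent of $R$ and of the image size, although our constant makes it far larger than practical patches.

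The *snake* order scans successive rows in opposite directions. The parents of a pixel are its already visited horizontal and vertical neighbors.

**Corollary 4.2.** *Assume (7) on an $L\times L$ grid, with $p$ and $\kappa$ fixed. With probability tending to $1$ as $R\to\infty$, uniformly in $L$, the number of iterations until the whole field is exact is as follows.*

| Order | Iterations |
|---|---|
| raster without reversal | $\Theta(\log R)$ |
| raster with reversal | $\Theta(1+L^{-1}\log R)$ |
| snake with reversal | $\Theta(1+L^{-2}\log R)$ |

*If $L\ge\log R$, then with probability tending to $1$ the first raster sweep leaves $\Theta(\log^2R)$ wrong pixels.*

### 4.2. Edges and the aperture problem

A patch on an edge determines only the component of the offset normal to that edge. One would expect patches with different normals to complement each other. For PatchMatch the opposite can happen.

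Take $\Omega=\mathbb R^2$, fix an integer $\theta\ge1$, and let $\Pi$ be a Poisson process of intensity $\theta\,du/(\pi|u|^2)$. By the proof of Lemma 3.1, this is the union of $\theta$ nested searches with no upper limit on the radius. Write $S(v)$ for the result of a search from $v$.

**Lemma 4.3 (Drift on an edge).** *For the energy $U(v)=v_1^2$ and any $v\ne0$, the point $S(v)$ is almost surely well defined, and*
$$\mathbb E\log|S(v)|=\tfrac12\,\mathbb E\log\big((1+2Z)^2v_1^2+v_2^2\big).\tag{8}$$
*Here $Z\in[0,1)$ has a law depending only on $\theta$, and $\mathbb P(Z>0)>0$.*

The right side exceeds $\log|v|$ whenever $v_1\ne0$. The search corrects the normal component, but on the logarithmic scale it loses more by sliding along the edge. This is true for every $\theta$.

**Theorem 4.4 (Loss of the speed-up).** *Fix $\theta$ and a periodic sequence of unit vectors $\nu_i$. Sweep a row of $L$ pixels with reversal, with energies*
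$$U_i(v)=\langle\nu_i,v\rangle^2+\tau\langle\nu_i^\perp,v\rangle^2,\qquad 0<\tau\le1.\tag{9}$$

*(a) If all $\nu_i$ are parallel, then $\liminf_n h_i^n/n\ge\tau L/3$ almost surely.*

*(b) Otherwise, there are $\tau_0>0$ and $C<\infty$ such that, for all $\tau\le\tau_0$ and all $L$, $\limsup_n h_i^n/n\le C$ almost surely.*

Steps longer than $2\tau^{-1/2}\max_i|\varphi_i^0|$ are never selected, so a large finite $R$ gives the same process.

Case (b) occurs with overlapping patches of any size $s$. Take the two-channel image $\mathbf B(z)=(f(z_1),z_2)$, with $f$ affine near each integer. Let its squared slope be $s/\tau-(s-1)\tau$ at multiples of $s+1$, and $\tau$ at the other integers. Near $v=0$, the energies (2) are then positive multiples of (9), and both coordinate axes occur as normals. The theorem applies to initial fields close enough to $0$.

## 5. Discussion

### 5.1. Cost of the nested search

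Discarding the steps shorter than $\delta$ leaves $d\log(R/\delta)$ samples per update on average. This has little effect on errors well above $\delta$.

**Proposition 5.1.** *Take radial energies, and run the full and truncated algorithms with the same initial field and samples. With probability at least $1-Md\delta/\varepsilon$, at each of the first $M$ updates the two candidates either coincide or both have norm at most $\varepsilon$.*

The exact law is therefore observed down to error $\varepsilon$, with failure probability at most $\eta$, using $O(\log(RM/(\eta\varepsilon)))$ samples per update.

### 5.2. Comparison with the worst case bound

Take $U_x(v)=|v|^2$ on a disc of radius $\rho$, an $L\times L$ grid, and a target error $\rho e^{-t/2}$. By Lemma 3.1, the worst case transition probability of [5] is $1-e^{-t}$. That bound decreases by a factor no better than $(1-e^{-t})^{L^2}$ per sweep, so it needs order $e^t/L^2$ iterations. By Theorem 3.5, the true number is asymptotic to $t/\Lambda$ as $t\to\infty$.

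For the same energy on the integer grid, the worst case probability is $1-O(R^{-2})$. The bound of [5] then guarantees success in a bounded number of sweeps only when $L$ is at least of order $R$. Corollary 4.2 shows that order $\log R$ is necessary and sufficient.

Theorem 4.1 also quantifies a cost of parallelism. A checkerboard update [6] has depth at most $2n$ after $n$ iterations. With the search of §4.1, any given pixel therefore needs $\Omega(\log R)$ iterations, whatever the images.

## 6. Conclusions

With a small change to the search windows, a PatchMatch sweep on radial energies is an exactly solvable growth process. Its accuracy is carried by the heaviest path of updates, which explains the benefit of reversing the scan. Under (7), the length of the longest path also governs the original search. Sharp edges can prevent the gains from accumulating.

Our results concern one neighbor and a common minimizer, so they do not cover noise or varying motion. The exact laws require the nested search and, in the plane, isotropy to leading order. Theorem 4.4 is proved only for a row, and we do not know whether it has an analogue on square grids.

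## Supplementary material

### A. Proofs for Sections 2 and 3

**Proof of Lemma 2.2.** Letting $v\to0$ shows that $H_x\succeq aI$. With $\beta=b/a$, each of $U_x(v)$ and $v^\top H_xv$ is then at most $1+\beta|v|$ times the other. If $v,v'\in\Omega$ and $U_x(v)\le U_x(v')$, it follows that
$$|v|^2\le\kappa|v'|^2e^{\beta(|v|+|v'|)}.$$
Since $\Omega$ is bounded, this gives $|v|\le C|v'|$. Substituting this bound in the exponent gives (1). If $v'\notin\Omega$, then $|v'|\ge r_0$, and (1) holds for $K$ large enough. ∎

**Proof of Lemma 3.1.** Let $d=2$. The numbers $\log(R^2/|u_j|^2)$ are partial sums of independent exponentials of mean $1$. The angles of the $u_j$ are independent and uniform. Hence $\Pi$ is a Poisson process of intensity $du/(\pi|u|^2)$ on $\{0<|u|\le R\}$.

For $t<1$, the disc of center $-v$ and radius $t|v|$ lies in this set. By scaling and the Poisson kernel identity, its mass is
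$$\frac1\pi\int_0^t\!\!\int_0^{2\pi}\frac{r\,d\phi\,dr}{|1-re^{i\phi}|^2}=\int_0^t\frac{2r\,dr}{1-r^2}=-\log(1-t^2).$$
The disc is therefore empty with probability $1-t^2$, so $\mathbb P(T\le t)=t^2$.

Let $d=1$. The points $\log(R/r_j)$ have independent gaps, with tail $\operatorname{sech}^2(\lambda/2)$ and mean $2$. The first point has distribution function
$$\tanh(\lambda/2)=\tfrac12\int_0^\lambda\operatorname{sech}^2(y/2)\,dy.$$
This is the equilibrium delay, so the renewal process is stationary. Any interval of length $\lambda$ in $[0,\infty)$ thus contains a point with probability $\tanh(\lambda/2)$.

Now $T\le t$ exactly when some $r_j$ lies in $[(1-t)|v|,(1+t)|v|]$. This corresponds to $\lambda=\log\frac{1+t}{1-t}$, for which $\tanh(\lambda/2)=t$. ∎

**Proof of Theorem 3.2.** Let $v'$ be a point of $\psi_\xi+(\Pi_\xi\cup\{0\})$ nearest to $0$, and set $w_\xi=h(v')-h(\psi_\xi)$. By induction, no candidate equals $0$, almost surely. By Lemma 3.1, $w_\xi$ is exponential conditionally on $\varphi^0$ and on all earlier searches. This proves the independence.

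Inequality (3) holds because $|\varphi_\xi|\ge|v'|$ and $\psi_\xi$ is one of the input candidates.

For (4), put $r=|\varphi_\zeta|=e^{-h_\zeta/d}$. Applying (1) to each step of the algorithm gives
$$|\psi_\xi|\le re^{\sigma+Kr},\qquad|\varphi_\xi|\le|v'|e^{\sigma+K|v'|}.$$
Moreover $|v'|=e^{-w_\xi/d}|\psi_\xi|\le re^{\sigma+KR}$. Taking logarithms gives (4). ∎

Iterating (3) yields
$$h_\xi\le\max_xh_x^0+\max_\pi\sum_{\zeta\in\pi}w_\zeta,\tag{10}$$
where $\pi$ runs over the paths of updates ending at $\xi$.

Let $G^{(n)}$ be the largest weight of a corner-to-corner path in raster sweep $n$. These variables are independent copies of $G_{m_1,m_2}$. Since the weights are positive, $G^{(n)}$ bounds the weight of every path within sweep $n$.

**Proof of Corollary 3.3.** Equality holds in (3), so $h_\xi-h(v_0)$ is the largest weight of a path ending at $\xi$. This gives item 1.

Each sweep starts at the corner where the previous one ends, so optimal paths of successive sweeps concatenate. The largest weight at the end of sweep $n$ is therefore $G^{(1)}+\dots+G^{(n)}$. Together with (F1), this gives item 2.

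For item 3, put $t=d\log(1/\varepsilon)$. We must count the pixels with $G_{i,j}<t$. By the law of large numbers along the axes, they lie in $[0,2t]^2$ for large $t$. By (F3) and the monotonicity of $G$, their number divided by $t^2$ tends to the area of $\{\sqrt\alpha+\sqrt\beta<1\}$, which is $1/6$. ∎

**Proof of Theorem 3.4.** By (10),
$$h^1_{(L,L)}\le\max_xh_x^0+G^{(1)}.\tag{11}$$
For a lower bound we use two consequences of (4), with $\sigma=0$.

(i) Since all candidates lie in $\Omega$, we have $h_\xi\ge w_\xi-C$, with $C$ independent of $L$.

(ii) If $\xi_0\to\dots\to\xi_j$ and $jK'e^{-(h_{\xi_0}-1)/d}\le1$, then induction on $i\le j$ gives
$$h_{\xi_i}\ge h_{\xi_0}+w_{\xi_1}+\dots+w_{\xi_i}-i/j.$$

Let $k=\lfloor L^{1/4}\rfloor$ and $j=\lfloor L^{1/20}\rfloor$. Each weight exceeds $\frac15\log L$ with probability $L^{-1/5}$. With probability tending to $1$, this happens among the first $k/2$ pixels of the first row. At the first such pixel, (i) gives $e^{-h/d}=O(L^{-1/10})$, so (ii) applies to the next $j$ pixels.

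The weights of these pixels are independent exponentials, because the starting pixel is a stopping time. Hence, with probability tending to $1$, one of the first $k$ pixels of the row has accuracy at least $j/2$.

From that pixel, (ii) applies to every path of length at most $2L$, once $L$ is large. Follow any path to $(k+1,k+1)$, and then a heaviest path to $(L,L)$. With probability tending to $1$ we obtain
$$h^1_{(L,L)}\ge G',\tag{12}$$
where $G'$ is the last passage time from $(k+1,k+1)$ to $(L,L)$. It has the law of $G_{L-k,L-k}$.

Since $k=o(L^{1/3})$, (F2) shows that the right sides of (11) and (12) both converge to $F_2$ under the stated scaling. ∎

**Proof of Theorem 3.5.** *Upper bounds.* With reversal, (10) gives $h_x^n\le\max_y h_y^0+\sum_{j\le n}G^{(j)}$, and the strong law applies.

Without reversal, a path ending at $(x,n)$ makes at most $m=m_1+m_2-2$ moves between pixels. It therefore has at most $n+m$ updates. It is determined by the iteration and direction of each move, so there are at most $(2n+1)^m$ such paths. For $\eta>0$, Chernoff's bound shows that each has weight above $(1+\eta)n$ with probability exponentially small in $n$. The Borel–Cantelli lemma and (10) give the upper bound in (6).

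*Lower bounds.* We first show that $h_x^n\to\infty$. By (4), $h_x^n\ge w_{(x,n)}-C$, so the sequence is almost surely unbounded above. The energy at $x$ never increases, so (1) gives $h_x^{n'}\ge h_x^n-d(\sigma+KR)$ for $n'\ge n$. The claim follows. The last term of (4) therefore tends to $0$, uniformly on the finite grid.

With reversal, sum (4) along the concatenated optimal paths of sweeps $1,\dots,n-1$, followed by any path to $(x,n)$. Each full sweep contributes $m_1+m_2-1$ updates, so
$$h_x^n\ge\sum_{j<n}G^{(j)}-2d\sigma(m_1+m_2-1)n-o(n).$$
Without reversal, sum (4) along $(x,0)\to\dots\to(x,n)$. In both cases the strong law finishes the proof. ∎

### B. Proofs for Section 4.1

**Proof of Theorem 4.1.** (a) Let $g(v)=1/\max(1,\|v\|)$. Among lattice boxes of radius $r$, the one centered at $0$ has the largest average of $g$. There are $8k$ points of norm $k\ge1$, so this average is
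$$\frac{1+8r}{(2r+1)^2}\le\frac2r.\tag{13}$$

Consider a search from $v\ne0$. The point $v$ and all samples from windows with $r\le\|v\|/2$ have $g\le2g(v)$. By (13), the expected sum of $g$ over the other samples is at most $\sum_{r>\|v\|/2}2/r\le8g(v)$, where $r$ runs over powers of two.

Whichever point is selected, its expected value of $g$ is therefore at most $10g(v)$. This also holds for $v=0$. Hence
$$\mathbb E\,g(\varphi_\xi)\le10\sum_{\zeta\to\xi}\mathbb E\,g(\varphi_\zeta).$$
At initial nodes, (13) gives $\mathbb E g\le4/R$. Induction on the depth proves (a), since $g(0)=1$.

(b) Consider a search at $x$ from $v\ne0$, and put $t=\frac12(2\kappa)^{-1/p}$. By (7), every point of $E=\Omega\cap\{\|\cdot\|\le t\|v\|\}$ has energy at most $U_x(v)/2$.

In each coordinate, $\Omega$ extends at least $R/2\ge t\|v\|$ on one side of $0$. Thus $E$ has at least $(\lfloor t\|v\|\rfloor+1)^2\ge t^2\|v\|^2$ points.

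Let $r$ be the smallest search radius with $r\ge\min(R,2\|v\|)$. The window of radius $r$ around $v$ contains $E$. Since $r\le4\|v\|$, it has at most $81\|v\|^2$ points. The energy is therefore at least halved with probability at least $t^2/81=q$.

For any input $\zeta$ of $\xi=(x,n)$, located at pixel $y$, we get
$$\mathbb E\,U_x(\varphi_\xi)\le e^{-q/2}\,\mathbb E\,U_x(\psi_\xi)\le e^{-q/2}\,\mathbb E\,U_x(\varphi_\zeta)\le e^{-q/4}\,\mathbb E\,U_y(\varphi_\zeta).$$
Iterate along a longest path. The initial energy is at most $\kappa aR^p$, and a nonzero offset has energy at least $a$. Markov's inequality proves (b). ∎

**Proof of Corollary 4.2.** All three orders have $\Delta\le3$. By Theorem 4.1:

- an update of depth at most $\frac14\log R$ is exact with probability $o(1)$, because $\log30<4$;
- an update of depth at least $k=\lceil4(p+1)q^{-1}\log R\rceil$ is wrong with probability at most $\kappa/R$.

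By (7), an update with an exact input is exact.

Without reversal, the field is exact precisely when pixel $(1,1)$ is, and the depth of this pixel at iteration $n$ is $n$.

With reversal, the last update of sweep $n$ has depth $n(2L-1)$ for the raster and $nL^2$ for the snake. The field is not exact while that update is wrong, and it is exact one sweep after that update is. This gives the table.

In the first raster sweep, $(i,j)$ has depth $i+j-1$. If $k\le L$, then $(k,1)$ and $(1,k)$ are exact with probability $1-o(1)$, and so are all their descendants. At most $k^2$ pixels are then wrong, which is also true when $k>L$.

Conversely, let $k'=\lfloor\frac18\log R\rfloor\le L$. Pixel $(k',k')$ is wrong with probability $1-o(1)$, and in that case so are all pixels of $\{1,\dots,k'\}^2$. ∎

### C. Proofs for Sections 4.2 and 5

**Proof of Lemma 4.3.** Write the steps as $u=(y,yY)$. In these coordinates the intensity is
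$$\theta\,\frac{dy}{|y|}\cdot\frac{dY}{\pi(1+Y^2)}.$$
The first coordinates thus form a Poisson process, and the slopes $Y$ are independent standard Cauchy marks.

If $v_1=0$, the zero step is the unique minimizer and (8) is clear. Otherwise, consider the points $1+y/v_1$. Their law does not depend on $v_1$. Their only finite accumulation point is $1$, and infinitely many lie in $(0,1)$. Almost surely one of them, $W\in(-1,1)$, is closest to $0$, and the absolute values of the others are bounded away from $|W|$. Also $\mathbb P(W<0)>0$, since there may be a point in $(-\frac12,0)$ and none in $[0,\frac12]$.

The selection ignores the marks, so
$$S(v)=\big(Wv_1,\ v_2+(W-1)v_1Y\big),$$
with $Y$ Cauchy and independent of $W$.

For $z\in\mathbb C$ and real $\alpha\ne0$, the Poisson formula in the half-plane gives
$$\mathbb E\log|z+\alpha Y|=\log\big|\operatorname{Re}z+i(|\operatorname{Im}z|+|\alpha|)\big|.$$
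This is the Cauchy averaging behind Lloyd's model [10]. Apply it conditionally on $W$, with $z=v_2+iWv_1$ and $\alpha=(W-1)v_1$. Since $|W|+1-W=1+2Z$ for $Z=\max(-W,0)$, we obtain (8). ∎

**Proof of Theorem 4.4.** By the computation in Lemma 3.1, the ratio $T$ of the nearest sample satisfies $\mathbb P(T\le t)=1-(1-t^2)^\theta$. This lies between $t^2$ and $\theta t^2$.

(a) All pixels have the same energy $U$, and $\tau|v|^2\le U(v)\le|v|^2$. With reversal, a single path passes through all updates, and $U$ never increases along it. It is at least halved whenever $T^2\le\tau/2$. These events are independent and have probability at least $\tau/2$. The strong law gives a rate of at least $\frac12\tau L\log2\ge\tau L/3$.

(b) Let $\ell$ be the period. For every energy (9), including $\tau=0$,
$$\mathbb E\frac{|v|}{|S(v)|}\le\mathbb E\,T^{-1}\le1+\theta.\tag{14}$$

*Step 1: continuity at $\tau=0$.* Fix a normal, say the first axis, and write $S^\tau$ for the search. We claim that, for fixed $v\ne0$, almost surely $S^{\tau_k}(v^k)\to S^0(v)$ for all sequences $\tau_k\to0$ and $v^k\to v$. All these searches use the same $\Pi$.

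Suppose $v_1\ne0$, and let $u^*$ be the step selected by $S^0$. The energy of $v^k+u^*$ tends to $(v_1+u_1^*)^2$. Every other step $u$, including $0$, gives energy at least $(v_1^k+u_1)^2$. By the gap noted in the proof of Lemma 4.3, $u^*$ is selected for all large $k$.

Suppose $v_1=0$. Then the energy of $v^k$ tends to $0$, and hence so does the first coordinate of the selected step. For any $r>0$, the set $\{|u_1|\le1,\ |u|>r\}$ has finite intensity. It therefore contains finitely many steps, none with $u_1=0$. The selected step eventually has length at most $r$, which proves the claim.

*Step 2: a period expands the error.* A *block* consists of $\ell$ consecutive pixels, taken in either direction. There are at most $2\ell$ types of block. Apply their independent searches in succession to $v$, and let $X$ be the logarithm of the ratio of the final norm to $|v|$. We claim that there are $\gamma\in(0,\frac12]$ and $\tau_0>0$ such that
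$$\mathbb E\,e^{-\gamma X}\le1-\gamma^2\tag{15}$$
for all blocks, all $v\ne0$ and all $\tau\le\tau_0$.

Suppose not. By scale invariance and compactness, (15) fails for one type of block along sequences $\gamma_k\to0$, $\tau_k\to0$ and unit vectors $v^k\to v$. Apply Step 1 successively to the $\ell$ independent searches. The corresponding variables $X_k$ converge almost surely to the variable $X$ associated with $\tau=0$ and $v$.

We have $\mathbb E X>0$. Indeed, by (8), every search has nonnegative and bounded logarithmic drift. Some normal of the block is not orthogonal to $v$. The candidate stays at $v$ until the first such normal, and there the drift is strictly positive.

Put $Y_k=(1-e^{-\gamma_kX_k})/\gamma_k$, so that $Y_k\to X$. The function $(1-e^{-\gamma x})/\gamma$ is nonincreasing in $\gamma$, so $Y_k\ge-2e^{-X_k/2}$. By (14), $\mathbb E e^{-X_k}\le(1+\theta)^\ell$. The negative parts of $Y_k$ are thus bounded in $L^2$, hence uniformly integrable. Fatou's lemma gives $\liminf\mathbb E Y_k\ge\mathbb E X>0$.

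However, the failure of (15) means that $\mathbb E Y_k<\gamma_k\to0$. This contradiction proves (15).

*Step 3: summing over ancestries.* Condition on $\varphi^0$. For a path $\pi$ from an initial node to $(i,n)$, let $v^\pi$ be obtained by applying the searches along $\pi$ to that node's initial candidate. These searches use the same sets $\Pi_\xi$ as the algorithm. Tracing back the selected inputs shows that $\varphi_i^n=v^\pi$ for some $\pi$. Therefore
$$|\varphi_i^n|^{-\gamma}\le\sum_\pi|v^\pi|^{-\gamma}.$$

Such a path consists of one run of consecutive pixels in each sweep. It is determined by the lengths $k_1,\dots,k_n\ge1$ of these runs.

Split a run of length $k$ into blocks and a remainder. Use (15) on the blocks, and (14) with Jensen's inequality on the remainder. The run multiplies the expectation of $|v|^{-\gamma}$ by at most $(1+\theta)^\ell(1-\gamma^2)^{\lfloor k/\ell\rfloor}$. The sum of these factors over $k\ge1$ is at most $\Gamma=\ell(1+\theta)^\ell/\gamma^2$. Hence
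$$\mathbb E\,|\varphi_i^n|^{-\gamma}\le\Gamma^n\max_j|\varphi_j^0|^{-\gamma}.$$
Markov's inequality and the Borel–Cantelli lemma give $\limsup h_i^n/n\le(2/\gamma)\log\Gamma$. This constant depends on neither $L$ nor $\tau\le\tau_0$. ∎

**Proof of Proposition 5.1.** Let $T_\xi$ be the ratio of Lemma 3.1 in the full run. We may assume $\delta<\varepsilon$. Then $\mathbb P(T_\xi>1-\delta/\varepsilon)\le d\delta/\varepsilon$. Exclude this event at each of the $M$ updates, and argue by induction.

If an input has norm at most $\varepsilon$ in one run, it does in both. The energies are radial, so both outputs then have norm at most $\varepsilon$.

Otherwise the two runs have the same inputs and the same $\psi_\xi$, with $|\psi_\xi|>\varepsilon$. The step selected in the full run has length at least $(1-T_\xi)|\psi_\xi|\ge\delta$. The truncated run therefore selects it too. ∎
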